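# CONVEX KERNEL CHAIN RULES FROM A DISTANCE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ward's chain rule inclusions for the contingent and adjacent cones to the graph of a composition of set-valued mappings between real normed spaces. The hypotheses are his: a convex kernel of one graph and an interior kernel of the other have nonempty composition. All six cases are obtained together from one inequality among three distances.

**Keywords.** Adjacent cone; Chain rule; Contingent cone; Convex kernel; Distance function.

**2020 Mathematics Subject Classification.** 49J53, 49J52.

## 1. Introduction

Throughout, $X$, $Y$ and $Z$ are real normed spaces. We are concerned with two standard approximations to a set near one of its points.

**Definition 1.1.** Let $x\in S\subset X$. The *contingent cone* and the *adjacent cone* to $S$ at $x$ are

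$$T(S,x):=\{q \mid \exists\, t_j\to0^+,\ \exists\, q^j\to q \text{ with } x+t_jq^j\in S\ \ \forall j\},$$

$$A(S,x):=\{q \mid \forall\, t_j\to0^+,\ \exists\, q^j\to q \text{ with } x+t_jq^j\in S\ \ \forall j\}.$$

For $R\in\{T,A\}$, the *convex kernel* of $R(S,x)$ is

$$R^\infty(S,x):=\{k\mid k+R(S,x)\subset R(S,x)\}.$$

We use the familiar description of these cones by distances [1, Chapter 4], with $\operatorname{dist}(\cdot,\emptyset)=+\infty$. For any set $S$, any point $x$ and any $t_j\to0^+$,

$$\operatorname{dist}(x+t_jq,S)/t_j\to0\iff \exists\, q^j\to q \text{ with } x+t_jq^j\in S\ \ \forall j. \tag{1.1}$$

(For the forward implication, pick points of $S$ that realize the distances to within $t_j^2$.) Thus $q\in T(S,x)$ exactly when $\operatorname{dist}(x+tq,S)/t$ has lower limit $0$ as $t\to0^+$, and $q\in A(S,x)$ exactly when it has limit $0$. The quotient is 1-Lipschitz in $q$, so both cones are closed.

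Convex kernels were applied to tangent cone calculus by Penot [4], Ward [6], and Neuhaus and Ward [3]. In [7, Theorem 2.4], Ward proved three chain rules for set-valued mappings, each under two alternative conditions on kernels. His proof, the only one we know, has three stages. It introduces two auxiliary cones $IT$ and $IA$ and quotes inclusions for them from [3]. It establishes six preliminary chain rules involving these cones by matching sequences in the two graphs. It then removes the auxiliary cones by a perturbation.

Here the six preliminary rules are replaced by one inequality, valid for arbitrary relations. The three chain rules correspond to three ways of passing to the limit in it. The proof needs neither the auxiliary cones, nor the sequential characterizations of $T^\infty$ and $A^\infty$, nor the fact that the kernels are cones.

Several ingredients are not new. The final perturbation is the one in [7], and belongs to a technique going back at least to Rockafellar [5]. Our lower bound (2.4) is a distance form of inclusions from [3], recorded in [7, Proposition 2.2(a),(c)], and we prove it directly. Describing interior directions through the complement of a set is classical [1, Chapter 4], and Wu [8] used the distance to the complement in studying tangent cones to intersections.

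The proof is given in §2. In §3 we deduce a chain rule for epiderivatives, which corrects a hypothesis in [7, Theorem 3.5].

As for notation, product spaces carry the maximum norm, and $S^c$ is the complement of $S$. A mapping $H:X\rightrightarrows Y$ is identified with its graph, so that for $G:Y\rightrightarrows Z$,

$$G\circ H=\{(a,c)\mid \exists\, b \text{ with } (a,b)\in H,\ (b,c)\in G\}.$$

For any of our cones $R$, we write $R(H;x,y)$ for $R(H,(x,y))$ and regard it as a relation.

## 2. Tangent cone chain rules

The hypotheses involve the following *interior kernels*. These are the sets of [7, Definition 2.1(c),(d)], with the points $x^j$ there written as $x+t_jp^j$.

**Definition 2.1.** Let $x\in S\subset X$ and $k\in X$.

(a) $k\in IT^\infty(S,x)$ if, whenever $t_j\to0^+$, $p^j\to p$ and $x+t_jp^j\in S$ for all $j$, there is a sequence $\tau_j\to0^+$ such that

$$\text{for every } k^j\to k,\qquad x+\tau_j(p^j+k^j)\in S\ \text{ for all large } j. \tag{2.1}$$

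(b) $k\in IA^\infty(S,x)$ if, whenever $t_j\to0^+$, $p^j\to p\in A(S,x)$ and $x+t_jp^j\in S$ for all $j$, (2.1) holds with $\tau_j=t_j$.

The inequality behind the chain rules requires no hypotheses.

**Proposition 2.2.** *For all $H:X\rightrightarrows Y$, $G:Y\rightrightarrows Z$ and $(a,b,c)\in X\times Y\times Z$,*

$$\min\{\operatorname{dist}((a,c),G\circ H),\ \operatorname{dist}((b,c),G^c)\}\le \operatorname{dist}((a,b),H).$$

*Proof.* If $(a',b')\in H$, then $(a',c)\in G\circ H$ or $(b',c)\in G^c$. So the left side is at most $\max\{\|a-a'\|,\|b-b'\|\}$. Take the infimum over $(a',b')\in H$. □

The three triples in the next statement give, in order, parts (a), (b) and (c) of [7, Theorem 2.4].

**Theorem 2.3** (Ward). *Let $H:X\rightrightarrows Y$, $G:Y\rightrightarrows Z$, $(x,y)\in H$ and $(y,z)\in G$. Let $(P,Q,R)$ be one of $(A,T,T)$, $(T,A,T)$, $(A,A,A)$. If*

$$IP^\infty(G;y,z)\circ Q^\infty(H;x,y)\ne\emptyset\quad\text{or}\quad P^\infty(G;y,z)\circ IQ^\infty(H;x,y)\ne\emptyset, \tag{2.2}$$

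*then*

$$P(G;y,z)\circ Q(H;x,y)\subset R(G\circ H;x,z).$$

*Proof.* Translate $x,y,z$ to $0$ and omit them from the notation. Since $(G\circ H)^{-1}=H^{-1}\circ G^{-1}$ and all the cones commute with inversion, replacing $(G,H,P,Q)$ by $(H^{-1},G^{-1},Q,P)$ exchanges the two alternatives in (2.2). We may therefore assume the first, and fix

$$(v,u)\in Q^\infty(H),\qquad k:=(u,w)\in IP^\infty(G).$$

Let $(d,s)\in Q(H)$ and $p:=(s,r)\in P(G)$. Put $(a,b,c):=(d+v,\,s+u,\,r+w)$, and for $t>0$ define

$$f(t):=\frac{\operatorname{dist}(t(a,c),G\circ H)}{t},\quad g(t):=\frac{\operatorname{dist}(t(b,c),G^c)}{t},\quad h(t):=\frac{\operatorname{dist}(t(a,b),H)}{t}.$$

By Proposition 2.2,

$$f(t)\le h(t)\quad\text{whenever}\quad h(t)<g(t). \tag{2.3}$$

To bound $g$ from below, choose $t_j\to0^+$ and $p^j\to p$ with $t_jp^j\in G$, and take $\tau_j$ from Definition 2.1. If $g(\tau_j)\to0$, then (1.1) gives $q^j\to(b,c)=p+k$ with $\tau_jq^j\notin G$, and $k^j:=q^j-p^j$ violates (2.1). So $g(\tau_j)\not\to0$. When $P=A$, the sequence $\tau_j=t_j\to0^+$ can be chosen arbitrarily. Hence, as $t\to0^+$,

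$$\limsup g>0\ \text{ if } P=T,\qquad \liminf g>0\ \text{ if } P=A. \tag{2.4}$$

Also $(a,b)\in Q(H)$, by the definition of $Q^\infty$. We can now read off the behavior of $f$.

| $(P,Q,R)$ | by (2.4) | since $(a,b)\in Q(H)$ | so by (2.3) |
|---|---|---|---|
| $(A,T,T)$ | $\liminf g>0$ | $\liminf h=0$ | $\liminf f=0$ |
| $(T,A,T)$ | $\limsup g>0$ | $\lim h=0$ | $\liminf f=0$ |
| $(A,A,A)$ | $\liminf g>0$ | $\lim h=0$ | $\lim f=0$ |

In each row the last entry says that $(d+v,r+w)\in R(G\circ H)$. Apply this with $n(d,s,r)$ in place of $(d,s,r)$ and divide by $n$, to get

$$(d,r)+(v,w)/n\in R(G\circ H),\qquad n=1,2,\dots$$

Since $R(G\circ H)$ is closed, it contains $(d,r)$. □

**Remark 2.4.** The table has no row with $P=Q=T$, because $h$ might be small along one sequence and $g$ large along another. The corresponding rule is in fact false. Let $C:=\{(\alpha,\beta)\in\mathbb R^2\mid \alpha\le2\beta,\ \beta\le2\alpha\}$. Let $E_0$ and $E_1$ consist of $0$ together with the open intervals $(1/(m+1)!,\,1/m!)$, $m\ge1$, for even and odd $m$ respectively. Set

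$$H:=C\cap(\mathbb R\times E_0),\qquad G:=C\cap(E_1\times\mathbb R),\qquad \tau_m:=\frac1{m!\sqrt{m+1}}.$$

If $q^m\to q\in\operatorname{int}C$, then $\tau_mq^m$ lies in $H$ for large even $m$ and in $G$ for large odd $m$. It follows that $T(H)=T(G)=C$ at the origin. Since $C+(1,1)\subset\operatorname{int}C$, the vector $(1,1)$ belongs to $T^\infty$ and $IT^\infty$ of both graphs, so (2.2) holds with $P=Q=T$. Yet $(1,1)\in T(G)\circ T(H)$, while $G\circ H=\{(0,0)\}$.

## 3. A chain rule for contingent and adjacent epiderivatives

For $\varphi:Y\to\mathbb R\cup\{\pm\infty\}$ finite at $y$ and a cone $P$ as above, the *$P$-epiderivative* is

$$\varphi^P(y;e):=\inf\{r\mid (e,r)\in P(\operatorname{epi}\varphi;y,\varphi(y))\}.$$

A function $\psi:X\to Y$ is *Hadamard directionally differentiable* at $x$ in the direction $d$ if the limit

$$\psi'(x;d):=\lim_{t\to0^+,\ d'\to d}\frac{\psi(x+td')-\psi(x)}{t}$$

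exists in $Y$. The following argument is that of [7, §3], with a different hypothesis.

**Corollary 3.1.** *Suppose that $\psi'(x;d)$ exists and that $\varphi$ is finite at $y:=\psi(x)$. Let $P\in\{T,A\}$. If*

$$IP^\infty(\operatorname{epi}\varphi;y,\varphi(y))\circ A^\infty(\psi;x,y)\ne\emptyset, \tag{3.1}$$

*then $(\varphi\circ\psi)^P(x;d)=\varphi^P(y;\psi'(x;d))$.*

*Proof.* Put $G:=\operatorname{epi}\varphi$, $z:=\varphi(y)$ and $e:=\psi'(x;d)$. Then $G\circ\psi=\operatorname{epi}(\varphi\circ\psi)$ and $(d,e)\in A(\psi;x,y)$. By Theorem 2.3 for the triple $(P,A,P)$, if $(e,r)\in P(G;y,z)$, then $(d,r)\in P(G\circ\psi;x,z)$.

Conversely, suppose that $t_j\to0^+$, $(d^j,r^j)\to(d,r)$ and $(x,z)+t_j(d^j,r^j)\in G\circ\psi$. Then $e^j:=(\psi(x+t_jd^j)-y)/t_j\to e$ and $(y,z)+t_j(e^j,r^j)\in G$. So $(d,r)\in P(G\circ\psi;x,z)$ implies $(e,r)\in P(G;y,z)$. The two infima are therefore taken over the same set. □

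**Remark 3.2.** In [7, Theorem 3.5], this equality is asserted assuming only that $\varphi^{IP^\infty}(y;\cdot)$ has nonempty domain, that is, that the first factor in (3.1) is nonempty. This does not suffice. Take $\psi(x)=x^2$ on $\mathbb R$, and let $\varphi$ be $0$ on $(-\infty,0]$ and $+\infty$ elsewhere. Then $\operatorname{epi}\varphi$ is a closed convex cone with interior point $(-1,1)$, and this point lies in both interior kernels at the origin. But $\varphi\circ\psi$ is finite only at $0$, so for $P=T$ and for $P=A$,

$$(\varphi\circ\psi)^P(0;1)=+\infty,\qquad \varphi^P(0;\psi'(0;1))=0.$$

The proof in [7] infers that a nonempty domain contains $0$, which fails here. The main theorem of [7] is unaffected.

## 4. Conclusion

Under the kernel conditions (2.2), the chain rules for contingent and adjacent cones follow from comparing three distances along a ray. The interior kernel keeps the ray away from the complement of one graph, and Proposition 2.2 then turns tangency to the other graph into tangency to the composition. This is close in spirit to the calculus of Durea and Strugariu [2], which starts from a distance estimate assumed in the form of metric subregularity. Here the estimate (2.3) always holds, and the kernel conditions serve to reach directions in which it can be used.
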